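# The Variance Price of Gaussianizing Bin Counts in the Root-Unroot Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The root-unroot algorithm sorts $n$ observations into bins of average count $m$, takes square roots of the counts, and hands the result to a Gaussian regression procedure. We ask how much the nominal noise variance must be inflated before some randomized transform of the counts really is Gaussian regression data, up to a vanishing total variation error. The transform must work for all densities on $[0,1]$ bounded below by a fixed $\epsilon\in(0,1)$.

We find the smallest relative inflation, with its constant, in two regimes. If $m=n^{\gamma+o(1)}$ with $\frac3{2k+5}<\gamma<\frac3{2k+3}$ for an integer $k\ge2$, it is asymptotic to $\frac12\{z_k/(\epsilon m)\}^{1/3}$. Here $z_k$ is an algebraic number given by a Hankel determinant of Airy moments. For the customary bin size $m=n^{1/4}$ this number is the real root of $z^3=10z^2+45$. If $m/\log n\to\infty$ and $m=n^{o(1)}$, the smallest inflation is asymptotic to $\{36\log n/(\pi^2\epsilon m\log(m/\log n))\}^{1/3}$. In both regimes the limiting Le Cam deficiency falls from one to zero at this value.

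The argument combines an exact signed Hermite kernel, a truncated moment problem for its Airy limit, and weighted polynomial inequalities.

**Keywords:** Airy function; Density estimation; Hankel determinant; Le Cam deficiency; Moment problem; Root-unroot transform.

**AMS 2020 Subject Classification:** Primary: 62B15; Secondary: 62G07, 44A60.

## 1 Introduction

Brown, Cai, Zhang, Zhao and Zhou (2010) estimate a density by way of regression. They divide the unit interval into $T=n/m$ bins, replace each count $Q_i$ by $\sqrt{Q_i+1/4}$, and treat these numbers as normal observations with variance $1/4$. The fitted curve is then squared and normalized. They suggest that almost any good regression procedure can be used, and they prove risk bounds for one such procedure, wavelet block thresholding, with $m$ of order $n^{1/4}$.

This paper asks what it costs to make the suggestion literally true. If the transformed counts are close in total variation to Gaussian data, then every estimator, test and confidence set inherits its Gaussian behavior under bounded loss. We allow an arbitrary randomized transform, and we let the target variance be $(1+\delta)/4$. The smallest workable $\delta$ is what we call the price. Paying it amounts to using a Gaussian model of sample size $n/(1+\delta)$.

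At the bin size $m=n^{1/4}$, for densities bounded below by $\epsilon\in(0,1)$, the price is asymptotic to $1.09\ldots\,\epsilon^{-1/3}n^{-1/12}$. For other powers $m=n^\gamma$ with $\gamma<3/7$, the coefficient of $(\epsilon m)^{-1/3}$ is a step function of $\gamma$. We determine it away from the break points $1/3,\ 3/11,\ 3/13,\dots$. We also find the price when $m$ grows faster than $\log n$ but more slowly than every power of $n$. The lower bounds cover all transforms, including those that combine different bins.

The steps come from carrying the idea of mean matching further. There is a signed kernel which turns a Poisson variable into an exactly Gaussian one, apart from its sign. A genuine transform can reproduce only finitely many moments of this kernel. The number of moments that can be matched depends on $\delta^3m$, and the number that must be matched depends on $T$. The price is reached when the two numbers meet.

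The closest earlier results concern $\delta=0$. Carter (2002) bounded the Le Cam distance between multinomial and normal experiments. Ouimet (2021) improved the bound to $O(T/\sqrt n)$ for comparable cell probabilities. These bounds tend to zero only when $m\gg\sqrt n$, which excludes the bins of the root-unroot algorithm. The equivalence theorems of Nussbaum (1996), Brown, Carter, Low and Zhang (2004) and Ray and Schmidt-Hieber (2018) reach finer scales by assuming smoothness. Brown and Zhang (1998) showed that some such assumption is needed. No smoothness is assumed here.

Several of our tools are borrowed. Lou, Bresler and Pananjady (2024) build reductions between location models by removing the negative part of a signed kernel. Gauss quadrature and Charlier expansions are standard ways to make mixtures close; see Wu and Verdú (2010) and Wu and Yang (2020). Localization by sample splitting is used as in Nussbaum (1996). Product priors serve to amplify a small difference in Bayes risks in Brown and Zhang (1998), Ray and Schmidt-Hieber (2018) and Axelrod et al. (2022). What we add is a moment problem that governs both the upper and the lower bound, and so yields the constant.

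Section 2 introduces the signed kernel and Section 3 defines the price. Section 4 describes the moment problem. The main results are stated in Section 5 and evaluated numerically in Section 6. Section 7 contains the proofs.

## 2 Randomized root transform

Write $P_\lambda$ for the Poisson law and its mass function, and put
$$G_{\lambda,\delta}=N\Big(\sqrt\lambda,\ \frac{1+\delta}4\Big).$$
For $0<\delta<1$ and $Y\sim G_{\lambda,\delta}$, let $g_\lambda$ be the density of $V=Y^2/(1-\delta^2)$. Let $H_j$ be the Hermite polynomials for the weight $e^{-u^2}$. For $x=0,1,\dots$ and $v>0$ define
$$K_x(v)=\sqrt{\frac{2(1-\delta)}{\pi v}}\;e^{-2(1-\delta)v}\Big(\frac{1-\delta}{1+\delta}\Big)^x\frac{x!}{(2x)!}\,H_{2x}(2\sqrt v),\tag{1}$$
and set $K_x(v)=0$ for $v\le0$.

**Lemma 1** *For every $\lambda>0$ we have $\sum_xP_\lambda(x)K_x=g_\lambda$. Each $K_x$ has integral one and is positive on $[x+\frac14,\infty)$. For $0\le w\le x/2$,*
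$$\int_{v\le x+\frac14-w}|K_x(v)|\,dv\le\delta^{-1/2}\exp\Big(-\frac23\delta^3x-2\delta w\Big).\tag{2}$$
*In particular $\|K_x\|_1\le3\delta^{-1/2}$.*

The mean-matching constant reappears here: $v=x+\frac14$ is the turning point of the Hermite function. As $\delta\uparrow1$ the identity, expressed in terms of $Y^2$, becomes the classical Poisson mixture representation of the noncentral $\chi^2_1$ law.

Lemma 1 suggests a simple transform. Given $X\sim P_\lambda$, draw $V$ from the density proportional to $K_X$ on $[X+\frac14,\infty)$, and report $\sqrt{(1-\delta^2)V}$. By (2), its total variation distance from $G_{\lambda,\delta}$ is at most
$$\delta^{-1/2}Ee^{-2\delta^3X/3}+G_{\lambda,\delta}(-\infty,0)\le2\delta^{-1/2}e^{-\delta^3\lambda/3}.\tag{3}$$
The optimal transform of Section 7.4 goes further. It removes the negative part of $K_x$ while keeping the low order moments essentially unchanged.

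## 3 Density estimation through Gaussian regression

Fix $0<\epsilon<1$, and let $\mathcal F(\epsilon)$ be the set of all densities $f\ge\epsilon$ on $[0,1]$. A sample of size $n$ from $f$ is sorted into $T$ equal bins. Put $m=n/T$, and let $p_i$ be the average of $f$ over the $i$-th bin. The target model is
$$Y_i=\sqrt{mp_i}+\frac{\sqrt{1+\delta}}2\,Z_i,\qquad Z_i\overset{iid}\sim N(0,1),\quad i=1,\dots,T.\tag{4}$$
The randomized algorithm has four steps.

1. **Binning:** Record the counts $Q=(Q_1,\dots,Q_T)$.
2. **Randomized root transform:** Apply to $Q$ a Markov kernel $M$, not depending on $f$, to obtain $Y\in\mathbb R^T$.
3. **Regression:** Compute any estimate $\hat g$ of $\sqrt f$ as though $Y$ followed (4).
4. **Unroot:** Report $\hat g^2/\int\hat g^2$.

The best possible accuracy in Step 2 is the Le Cam deficiency
$$\Delta_n(\delta)=\inf_M\sup_{f\in\mathcal F(\epsilon)}d_{TV}\Big(M\mathcal L_f(Q),\ \bigotimes_{i=1}^TG_{mp_i,\delta}\Big).$$
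Noise can always be added, so $\Delta_n$ is nonincreasing. The price is
$$\delta_n^*=\inf\{\delta>0:\Delta_n(\delta)\le1/2\}.$$

## 4 Airy moments and thresholds

Near its turning point $K_x$ resembles an exponentially tilted Airy function. For $s>0$ define
$$\Lambda_s(q)=e^{-s^3/3}\int_{-\infty}^\infty q(t)\,e^{st}\mathrm{Ai}(t)\,dt.$$
The formula $\int e^{st}\mathrm{Ai}(t)dt=e^{s^3/3}$ shows that this signed law has mass one and cumulants $s^2,2s,2,0,0,\dots$. By the theorem of Marcinkiewicz (1939), no probability law has these cumulants. A probability law can, however, share an initial segment of the moments.

**Lemma 2** *For each $k\ge1$ there is a number $z_k\ge0$ with the following property. On polynomials of degree at most $k$, the form $q\mapsto\Lambda_s(q^2)$ is positive definite if $4s^3>z_k$, and takes a negative value if $4s^3<z_k$. We have $z_1=0$. For $k\ge2$, $z_k$ is the value of $4s^3$ at the largest positive zero of*
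$$D_k(s)=\det[\Lambda_s(t^{i+j})]_{i,j=0}^k.$$
*The sequence $z_k$ is nondecreasing, and $z_k\sim192k/\pi^2$ as $k\to\infty$.*

For example, $z_2=1$ is Pearson's inequality: a law whose fourth cumulant vanishes has squared skewness at most $2$.

## 5 Theoretical properties

The first result covers bins of polynomial size.

**Theorem 1** *Fix $0<\epsilon<1$ and an integer $k\ge2$. Suppose that $\log m/\log n\to\gamma$, where $\frac3{2k+5}<\gamma<\frac3{2k+3}$. Put*
$$\delta_n=\frac12\Big(\frac{z_k}{\epsilon m}\Big)^{1/3}.$$
*Then $\delta_n^*\sim\delta_n$. More precisely, for fixed $\rho>0$,*
$$\Delta_n(\rho\delta_n)\to\begin{cases}1,&\rho<1,\\0,&\rho>1.\end{cases}\tag{5}$$

For smaller bins the steps merge into a single formula.

**Theorem 2** *Fix $0<\epsilon<1$. Suppose that $m/\log n\to\infty$ and $\log m/\log n\to0$. Then (5) holds, and $\delta^*_n\sim\delta_n$, with*
$$\delta_n=\Big(\frac{36\log n}{\pi^2\,\epsilon m\,\log(m/\log n)}\Big)^{1/3}.$$

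Estimation risks tend to zero, so one may want a smaller error than $o(1)$. This costs only a constant factor in $\delta$.

**Corollary 1** *Assume the conditions of Theorem 1 or Theorem 2, and let $a>0$. There are a constant $\rho$ and a choice of Step 2 with the following property. For every procedure and every loss with values in $[0,1]$, the risk on the transformed counts differs by $O(n^{-a})$ from the risk in model (4) with $\delta=\rho\delta_n$. The bound is uniform over procedures, losses and $f\in\mathcal F(\epsilon)$.*

Both theorems rest on a result for a single Poisson count. Write $d_H$ for Hellinger distance.

**Theorem 3** *Consider a sequence along which $\delta\to0$ and $\mu\to\infty$, and put $z=8\delta^3\mu$. Let the integer $k\ge1$ either be fixed or tend to infinity. Suppose that $z/k$ has a positive finite limit.*

*(i) If $\lim z_k/z<1$, there are Markov kernels $M$ such that*
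$$\sup_{\lambda\ge\mu}d_H(MP_\lambda,G_{\lambda,\delta})\le\delta^{(k+1)(1-o(1))}.$$

*(ii) If $\lim z_k/z>1$, there are points $\lambda_0,\dots,\lambda_{2k}\in[\mu,(1+o(1))\mu]$ and measurable functions $u_j:\mathbb R\to[-1,1]$ such that*
$$\sum_jP_{\lambda_j}(x)u_j(y)\ge0\ \text{ for all }x,y,\qquad\frac1{2k+1}\sum_j\int u_j\,dG_{\lambda_j,\delta}\le-\delta^{k(1+o(1))}.\tag{6}$$
*Consequently $\max_jd_{TV}(MP_{\lambda_j},G_{\lambda_j,\delta})\ge\delta^{k(1+o(1))}$ for every Markov kernel $M$.*

Thus, for fixed $z\in(z_{k-1},z_k)$ with $k\ge2$, the best error for one bin is $\delta^{k+o(1)}$ in both distances.

**Remark 1** The lower bounds use densities that are constant on bins. The counts are then sufficient, so access to the unbinned sample would not lower the price. These densities are rough, and there is no conflict with equivalence theorems for smooth classes or with the risk bounds of Brown et al. (2010).

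**Remark 2** We do not determine the constant at the break points $\gamma=3/(2k+3)$, $k\ge2$. For $\gamma>3/7$, the proof with $k=1$ gives only $\delta_n^*=o(m^{-1/3})$.

### 5.1 An outline of the argument

On the scale of the turning point, $K_x$ is close to the signed law $\Lambda_s$ with $4s^3=z$.

Suppose that $z>z_k$. A positive measure then matches the first $2k+1$ moments of $K_x$. Hence $K_x$ can be made essentially positive by adding a correction whose moments up to that order vanish. Averaging over the Poisson count reduces the effect of the correction to about $\delta^{k+1}$.

Suppose instead that $z<z_k$. The square of some polynomial of degree at most $k$ then has a negative integral against $K_x$. It has a nonnegative integral against every Markov kernel. After a small change of variable, the Poisson weight times this square is a combination of $2k+1$ Poisson likelihoods, with coefficients of size about $\delta^{-k}$. This gives (6).

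Finally, an error in each of $T$ bins is harmless when it is well below $T^{-1/2}$, and detectable when it is well above.

## 6 Numerical values and examples

The function $e^{(k+1)s^3/3}D_k(s)$ is the Hankel determinant of the derivatives of $e^{s^3/3}$. Sylvester's determinant identity therefore gives the Toda recursion
$$D_{k+1}D_{k-1}=D_kD_k''-(D_k')^2+2(k+1)sD_k^2,\qquad D_0=1,\quad D_1=2s.\tag{7}$$
The table lists $D_k$ as a polynomial in $z=4s^3$, up to a positive constant and a power of $s$.

| $k$ | Range of $\gamma$ | $D_k$ | $z_k$ | $\lim(\epsilon m)^{1/3}\delta_n^*$ |
|---|---|---|---|---|
| 2 | $(1/3,\,3/7)$ | $z-1$ | $1$ | $0.500$ |
| 3 | $(3/11,\,1/3)$ | $z^2-4z-3$ | $2+\sqrt7$ | $0.834$ |
| 4 | $(3/13,\,3/11)$ | $z^3-10z^2-45$ | $10.415$ | $1.092$ |
| 5 | $(1/5,\,3/13)$ | $z^5-20z^4+55z^3-210z^2-1035z+270$ | $17.750$ | $1.304$ |

The root-unroot choice $\gamma=1/4$ falls in the row $k=4$. Our transform there matches nine moments of the signed kernel by a five-point quadrature. By comparison, summing (3) over the bins requires $\delta$ of order $(\log n/m)^{1/3}$. The table reports limits, and we make no claim about its accuracy at moderate sample sizes.

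## 7 Proofs

We first prove the two lemmas and establish the Airy approximation. Theorem 3 is proved in Sections 7.4 and 7.5, and the results for $T$ bins in Section 7.6. The positive constants $c,C$ may change from line to line.

### 7.1 Proof of Lemma 1

Put $\xi=\{\lambda(1-\delta)/(1+\delta)\}^{1/2}$. A change of variable in the folded normal density gives
$$e^\lambda g_\lambda(v)=\sqrt{\frac{2(1-\delta)}{\pi v}}\,e^{-2(1-\delta)v}\,e^{-\xi^2}\cosh(4\sqrt v\,\xi).$$
The mixture identity now follows from $e^{-\xi^2}\cosh(2u\xi)=\sum_xH_{2x}(u)\xi^{2x}/(2x)!$. Positivity holds because all zeros of $H_{2x}$ are smaller than $u_0=\sqrt{4x+1}$.

Let $\psi_{2x}$ be the Hermite function of unit $L^2$ norm. Then (1) reads
$$K_x(v)=C_xv^{-1/2}e^{2\delta v-2x\,\mathrm{artanh}\,\delta}\,\psi_{2x}(2\sqrt v),\qquad C_x^2=\frac{2(1-\delta)\,4^x}{\sqrt\pi\binom{2x}x}.\tag{8}$$
Wallis' inequality $4^x/\binom{2x}x\le\sqrt{\pi(x+1/2)}$ gives $C_x^2\le\sqrt2(1-\delta)u_0$.

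Put $u_1=(u_0^2-4w)^{1/2}$, so that $u_1\ge u_0/\sqrt2$, and substitute $u=2\sqrt v$. We have $\int_0^\infty\psi_{2x}^2=\frac12$ and $\int_0^{u_1}e^{\delta u^2}du\le e^{\delta u_1^2}/(\delta u_1)$. By the Cauchy–Schwarz inequality, the square of the left side of (2) is at most
$$\frac{C_x^2}{2\delta u_1}e^{\delta u_1^2-4x\,\mathrm{artanh}\,\delta}\le\frac{(1-\delta)e^\delta}\delta\,e^{-4\delta w-4x(\mathrm{artanh}\,\delta-\delta)}.$$
This proves (2), since $\mathrm{artanh}\,\delta-\delta\ge\delta^3/3$.

The negative parts of the $K_x$ thus have bounded integrals, so the mixture identity can be integrated term by term. We get $\sum_xP_\lambda(x)\int K_x=1$ for all $\lambda$, and hence $\int K_x=1$. ∎

### 7.2 Weighted polynomials and proof of Lemma 2

Put
$$\Phi(y)=\tfrac23y_+^{3/2}-y,\qquad\alpha_*=\pi^2/48.$$
We use the following facts about equilibrium measures in a convex external field; see Levin and Lubinsky (2001, Chapter 2) and Saff and Totik (1997, Chapter IV). For each $\alpha>0$ the equations
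$$\int_A^B\frac{\Phi'(y)\,dy}{\sqrt{(y-A)(B-y)}}=0,\qquad\frac1{2\pi}\int_A^B\frac{y\,\Phi'(y)\,dy}{\sqrt{(y-A)(B-y)}}=\alpha\tag{9}$$
have a unique solution $A<1<B$, and $A$ is strictly decreasing in $\alpha$. The measure $\sigma$ on $[A,B]$ with density
$$\frac{\sqrt{(y-A)(B-y)}}{2\pi^2}\int_A^B\frac{\Phi'(y')-\Phi'(y)}{y'-y}\,\frac{dy'}{\sqrt{(y'-A)(B-y')}}$$
has mass $\alpha$. For a constant $F_0$, the function
$$\Psi(y)=2\int\log|y-y'|\,\sigma(dy')-\Phi(y)-F_0$$
vanishes on $[A,B]$ and is nonpositive elsewhere.

Here $\Phi'$ is Hölder continuous of order $1/2$, so the density of $\sigma$ is bounded. Also $\Psi$ is strictly concave on each side of $[A,B]$, and hence strictly negative there.

When $A=0$, the substitution $y=B\sin^2\varphi$ turns (9) into
$$2\sqrt B=\pi,\qquad\alpha=\frac B\pi\Big(\frac23\sqrt B-\frac\pi4\Big)=\frac{\pi^2}{48}.$$
Therefore $A>0$ for $\alpha<\alpha_*$, and $A<0$ for $\alpha>\alpha_*$.

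Part (a) of the next lemma is a restricted range inequality of Mhaskar–Saff type.

**Lemma 3** *(a) If $0<\alpha<\alpha_*$, there are $0<A<B$ and $c>0$ such that, for all large $N$ and all polynomials $q$ of degree at most $2\alpha N$,*
$$\int_{-\infty}^0|q|e^{-N\Phi}\le e^{-cN}\int_A^B|q|e^{-N\Phi}.$$

*(b) If $\alpha>\alpha_*$, there are $\vartheta\in(0,1)$ and $c,C>0$ with the following property. Put $w_\vartheta(t)=\exp(st-\frac23\vartheta t_+^{3/2})$. For all large $s$, some polynomial $q$ of degree at most $\alpha s^3$ satisfies*
$$\int_{|t+3|\le1/4}q^2w_\vartheta=1,\qquad\int_{|t+3|\ge1/2}q^2w_\vartheta\le e^{-cs}.$$
*Its coefficients, as a polynomial in $t/s^2$, have absolute sum at most $e^{Cs^3}$.*

*Proof:* (a) Let $q_*=\max_{[A,B]}|q|e^{-N\Phi}$. The function $\log|q(\zeta)|-2N\int\log|\zeta-y'|\,\sigma(dy')$ is subharmonic on $\mathbb C\setminus[A,B]$ and bounded above at infinity. The maximum principle gives $|q|e^{-N\Phi}\le q_*e^{N\Psi}$ on $\mathbb R$. Since $A>0$, concavity gives $\Psi(y)\le-c(1+|y|)$ for $y\le0$. The left integral is thus at most $q_*e^{-cN}$.

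For the right integral, take a subinterval of $[A,B]$ of length $1/N$ containing the maximizer. The weight varies there by a bounded factor. Markov's inequality for the derivative of a polynomial shows that this subinterval contributes at least $cq_*N^{-3}$. This proves (a).

(b) Choose $\alpha'>\alpha_*$ and $\vartheta<1$ with $\alpha'/\vartheta^2<\alpha$. Put $N=s^3/\vartheta^2$ and $t=(s/\vartheta)^2y$, so that $w_\vartheta(t)=e^{-N\Phi(y)}$. Take $\sigma$ of mass $\alpha'$. Then $A<0<B$.

For $1\le i\le\alpha'N$ define $y_i$ by $\sigma[A,y_i]=i/N$, and put $q_1=e^{-NF_0/2}\prod_i(y-y_i)$. The discrepancy
$$D(y')=\#\{i:y_i\le y'\}-N\sigma[A,y']$$
takes values in $(-1,0]$. For fixed $y$ let $\phi(y')=\log\max(|y-y'|,N^{-2})$. Its variation on $[A,B]$ is $O(\log N)$, uniformly in $y$. Hence
$$\int\phi\,dD=\phi(B)D(B)-\int D\,d\phi$$
is at most $C\log N$ for every $y$, and at least $-C\log N$ for $y\in[A,B]$. Because $\sigma$ has a bounded density, replacing $\phi$ by $\log|y-y'|$ changes $N\int\phi\,d\sigma$ by $O(1/N)$. It follows that
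$$q_1^2w_\vartheta\le N^Ce^{N\Psi}\ \text{ on }\mathbb R,\qquad q_1^2w_\vartheta\ge N^{-C}\ \text{ if }y\in[A,B],\ \min_i|y-y_i|\ge N^{-2}.\tag{10}$$
In the variable $t$, the excluded neighborhoods of the $y_i$ have total length $O(1/s)$.

Now let $\mathsf C_d$ be the Chebyshev polynomial of degree $d=\lfloor(\alpha-\alpha'/\vartheta^2)s^3/2\rfloor$. With $S=C_1s^2$, put
$$q_2(t)=\mathsf C_d\Big(1+\frac{2\{\frac14-(t+3)^2\}}{S^2}\Big).$$
For $|t+3|\le\frac14$ we have $q_2\ge\frac12e^{cd/S}\ge e^{cs}$. For $\frac12\le|t+3|\le S$ we have $|q_2|\le1$. For $|t+3|>S$, a large fixed $C_1$ ensures both
$$q_2^2\le(2|t+3|/S)^{4d}\le e^{N|y|/4}\qquad\text{and}\qquad\Psi(y)\le-|y|/2.$$

By (10), the integral of $(q_1q_2)^2w_\vartheta$ is at least $N^{-C}e^{cs}$ over $|t+3|\le\frac14$, and at most $N^C$ over $|t+3|\ge\frac12$. Let $q$ be $q_1q_2$ divided by the square root of the first integral. This divisor exceeds one, and both factors have coefficient sums $e^{O(N)}$ in $t/s^2$. ∎

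*Proof of Lemma 2:* Let $s'>s$ and $Z\sim N(s'^2-s^2,\,2(s'-s))$. Comparing cumulants gives
$$\Lambda_{s'}(q^2)=E\,\Lambda_s\big(q(\cdot+Z)^2\big).$$
Suppose that the form is positive semidefinite at $s$, and that $q\ne0$. Then $y\mapsto\Lambda_s(q(\cdot+y)^2)$ is a nonnegative polynomial with the same leading term as $q^2$. So the form is positive definite at $s'$. It is also positive definite for large $s$, since the standardized moments tend to the normal ones.

This proves that $z_k$ exists. Monotonicity in $k$ is clear. If $z_k>0$, then by continuity the form is singular at the threshold. From (7), $D_1=2s$ and $D_2=4(4s^3-1)$. Hence $z_1=0$, $z_2=1$, and the description by zeros of $D_k$ follows.

For the asymptotics put $t=s^2y$. We have $e^{st}|\mathrm{Ai}(t)|\le e^{-s^3\Phi(y)}$ for $y\le0$. For $y>0$ the Airy function is positive, and $e^{st}\mathrm{Ai}(t)\ge cs^{-1/2}e^{-s^3\Phi(y)}$ on compact subsets of $(0,\infty)$. By Lemma 3(a), the form is positive definite for large $s$ if $k\le\alpha s^3$ with $\alpha<\alpha_*$.

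On the other hand $e^{st}|\mathrm{Ai}(t)|\le Cw_\vartheta(t)$. Also $\mathrm{Ai}\le-c$ on $[-\frac72,-\frac52]$, which lies between the zeros $-4.08\ldots$ and $-2.33\ldots$. By Lemma 3(b), the form takes a negative value for large $s$ if $k\ge\alpha s^3$ with $\alpha>\alpha_*$. Hence $z_k\sim4k/\alpha_*=192k/\pi^2$. ∎

### 7.3 Scaling and the Airy approximation

In Sections 7.3–7.5 we work along a sequence as in Theorem 3, and inequalities are asserted far enough along it. Define
$$\beta=(\mu/4)^{1/3},\quad s=2\delta\beta,\quad\ell=\log^2(1/\delta),\quad R=\ell s^2,\quad W=\beta R,\quad L=\ell s^3.$$
Then $4s^3=z\asymp k$, and
$$W=\ell\delta^2\mu,\qquad L=2\delta W=2\ell\delta^3\mu,\qquad\frac{W^2}{\mu L}=\frac{\ell\delta}2.\tag{11}$$

Call a quantity *negligible* if it is $O(e^{-cL})$ for some $c>0$. A negligible quantity stays negligible when multiplied by $\delta^{-Ck}$. We shall also use $e^{Ck}\ell^{Ck}=\delta^{-o(k)}$, and the Poisson tail bound $P_\lambda(|X-\lambda|>u)\le2e^{-u^2/(3\lambda)}$ for $0\le u\le\lambda$.

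Put $\kappa_x(t)=\beta K_x(x+\frac14+\beta t)$ and $\mathcal E(t)=(1+|t|)^{-1/4}\exp(-\frac23t_+^{3/2})$.

**Lemma 4** *Let $\mathcal X$ be a set of integers with $\sup_{x\in\mathcal X}|x/\mu-1|\to0$. Uniformly for $x\in\mathcal X$ and $|t|\le2R$,*
$$\kappa_x(t)=c_xe^{st}a_x(t),\qquad a_x(t)=\mathrm{Ai}(t')+o(1)\mathcal E(t'),\qquad t'=(1+o(1))t,\tag{12}$$
*where $c_x=e^{-(1+o(1))s^3/3}$ does not depend on $t$. Moreover $\int_{|t|>R/2}|\kappa_x|$ is negligible, uniformly for $x\in\mathcal X$.*

*Proof:* Put $\nu=4x+1$. The uniform Airy expansion of Hermite functions (Olver, 1974, Chapter 11) states that, uniformly for $\frac12\le\xi\le2$,
$$\psi_{2x}(\sqrt\nu\,\xi)=\sqrt2\,\nu^{-1/12}\Big(\frac\zeta{\xi^2-1}\Big)^{1/4}\Big\{\mathrm{Ai}(\nu^{2/3}\zeta)+O(\nu^{-1})\mathcal E(\nu^{2/3}\zeta)\Big\}.$$
Here $\zeta(\xi)$ is the increasing analytic solution of $\zeta\zeta'^2=\xi^2-1$ with $\zeta(1)=0$. In particular $\zeta'(1)=2^{1/3}$.

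In (8) we need $\xi=(1+4\beta t/\nu)^{1/2}$, which tends to one uniformly because $W=o(\mu)$. Thus $t'=\nu^{2/3}\zeta=(1+o(1))t$. Since $C_x^2\sim2\sqrt\mu$, the prefactor $\beta C_xv^{-1/2}2^{1/3}\nu^{-1/12}$ tends to one. The exponent in (8) is $st+\delta/2-2x(\mathrm{artanh}\,\delta-\delta)$. This gives (12), with $c_x=e^{-2x(\mathrm{artanh}\,\delta-\delta)}$.

The left tail is negligible by (2) with $w=W/2$. For the right tail, let $K_x^*$ be the kernel (1) with $2\delta$ in place of $\delta$. By (8),
$$|K_x(v)|\le e^{Ck-2\delta(v-x)}|K_x^*(v)|.$$
The right tail is therefore at most $e^{Ck-L/2}\|K_x^*\|_1$, which is negligible. ∎

### 7.4 Upper bound for a single bin

We first suppose that $\lambda$ is known up to a small relative error.

**Proposition 1** *Assume the conditions of Theorem 3(i), and let $\eta\to0$ with $\eta\ge\sqrt\delta$. There are Markov kernels $M$ such that*
$$\sup_{|\lambda/\mu-1|\le\eta}d_H(MP_\lambda,G_{\lambda,\delta})\le\delta^{(k+1)(1-o(1))}.$$

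*Proof:* Put $r=2k+2$ and $\mathcal X=\{x:|x/\mu-1|\le2\eta\}$. Then $P_\lambda(\mathcal X^c)\le2e^{-c\delta\mu}$ is negligible, and $r/\beta=O(\delta s^2)$. Define
$$\underline\kappa(t)=\min\{\kappa_x(t+u):\ x\in\mathcal X,\ 0\le u\le r/\beta\},\qquad|t|\le R,$$
and $\underline\kappa=0$ elsewhere. This function is nonnegative for $t\ge0$. By (12),
$$|\underline\kappa(t)|\le C\exp\big(s^3+st-\tfrac12t_+^{3/2}\big).\tag{13}$$
Hence $\|\underline\kappa\|_1\le e^{Ck}$, and $\int_{|t|>R/2}|\underline\kappa|$ is negligible.

*Step 1: matching moments.* We claim that some positive measure $\omega_+$ on $[-R,R]$ has the same moments of orders $0,\dots,r-1$ as $\underline\kappa$.

Let $k$ be fixed, and put $s_\infty=\lim s$. By (12), (13) and dominated convergence, the moments of $\underline\kappa$ tend to those of $\Lambda_{s_\infty}$. By Lemma 2, the form $\int q^2\underline\kappa$ is eventually positive definite in degree at most $k$. It therefore has a $(k+1)$-point Gauss quadrature with positive weights, exact up to degree $2k+1$. The nodes depend continuously on the moments, so they stay bounded. Since $R\to\infty$, this quadrature serves as $\omega_+$.

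Now let $k\to\infty$. By Lemma 2 we can choose $\alpha$ with $\lim k/s^3<\alpha<\alpha_*$. Take $A,B$ from Lemma 3(a). Formula (12) gives, uniformly,
$$|\underline\kappa(s^2y)|\le e^{-s^3\{\Phi(y)+1/3-o(1)\}}\quad(y\le0),\qquad\underline\kappa(s^2y)\ge e^{-s^3\{\Phi(y)+1/3+o(1)\}}\quad(A\le y\le B).$$
Apply Lemma 3(a) with $N=s^3$. It shows that $\int q\underline\kappa\ge0$ for every polynomial $q$ of degree less than $r$ that is nonnegative on $[-R,R]$. By Riesz's theorem on moments over a compact interval (Karlin and Studden, 1966, Chapter II), such a functional is represented by a positive measure on $[-R,R]$. This proves the claim.

*Step 2: the kernel.* Let $\omega_0$ be the image of $\omega_+-\underline\kappa(t)dt$ under $t\mapsto\frac14+\beta t$. Its moments of order less than $r$ vanish, and its total variation is at most $e^{Ck}$. Let $U$ be a sum of $r$ independent uniform variables on $[0,1]$, and let $\omega$ be the density of $\omega_0*\mathcal L(U)$. Then $\omega$ is supported in $[-2W,2W]$. Put
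$$\widetilde K_x(v)=K_x(v)+\omega(v-x).$$
This has integral one, and
$$\beta\widetilde K_x(x+\tfrac14+\beta t)\ge\kappa_x(t)-E\,\underline\kappa(t-U/\beta).$$
Let $x\in\mathcal X$. For $|t|\le3R/4$ the right side is nonnegative, by the definition of $\underline\kappa$. Its absolute integral over the remaining $t$ is negligible. Thus the negative part of $\widetilde K_x$ has negligible mass.

For $x\in\mathcal X$, draw $V$ from the normalized positive part of $\widetilde K_x$. For other $x$, draw $V$ from any fixed density on $(0,\infty)$. If $\tilde g_\lambda$ is the resulting density of $V$, then
$$\|\tilde g_\lambda-g_\lambda-b_\lambda\|_1\ \text{ is negligible},\qquad\text{where }b_\lambda(v)=\sum_xP_\lambda(x)\,\omega(v-x).\tag{14}$$

*Step 3: the effect of the correction.* Define
$$\Omega(w)=\int\frac{(w-w')_+^{r-1}}{(r-1)!}\,\omega_0(dw').$$
Because of the vanishing moments, $\Omega$ is supported in $[\frac14-W,\frac14+W]$. Also $\|\Omega\|_\infty\le e^{Ck}(2W)^{r-1}/(r-1)!$.

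Let $\nabla$ be the backward difference with unit step. The density of $U$ is $\nabla^rw_+^{r-1}/(r-1)!$, so $\omega=\nabla^r\Omega$. Summation by parts and the formula for the norm of a Charlier polynomial give
$$b_\lambda(v)=\sum_x\nabla^rP_\lambda(x)\,\Omega(v-x),\qquad\sum_x\frac{\{\nabla^rP_\lambda(x)\}^2}{P_\lambda(x)}=\frac{r!}{\lambda^r}.\tag{15}$$

Let $I=\{v:|v-\lambda|\le\sqrt{\mu L}\}$. We claim that
$$P_\lambda(x)\le e^{Ck}g_\lambda(v)\qquad\text{for }v\in I,\ |x-v|\le2W.\tag{16}$$
Put $v'=(1-\delta^2)v=v+O(W)$. Stirling's formula and the normal density give
$$P_\lambda(x)\le\frac C{\sqrt\lambda}\exp\Big\{-\frac{(x-\lambda)^2}{2\lambda}+\frac{CL^{3/2}}{\sqrt\mu}\Big\},\qquad g_\lambda(v)\ge\frac c{\sqrt\lambda}\exp\Big\{-\frac{(v'-\lambda)^2}{2\lambda}-\frac{CL^{3/2}}{\sqrt\mu}\Big\}.$$
The two quadratic terms differ by $O(W\sqrt{L/\mu})$. By (11), both this difference and $L^{3/2}/\sqrt\mu$ are $O(L\sqrt{\ell\delta})=o(k)$. This proves (16).

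For $v\in I$, the Cauchy–Schwarz inequality and (16) yield
$$b_\lambda(v)^2\le e^{Ck}W\|\Omega\|_\infty\,g_\lambda(v)\sum_x\frac{\{\nabla^rP_\lambda(x)\}^2}{P_\lambda(x)}\,|\Omega(v-x)|.$$
Divide by $g_\lambda$ and integrate. Using (15), $W^2/\mu=\ell^2\delta s^3/2$ and $s^{3r}/r!\le e^{s^3}$, we obtain
$$\int_I\frac{b_\lambda^2}{g_\lambda}\le e^{Ck}\frac{W^{2r}}{r!\,\mu^r}\le e^{Ck}(\ell^2\delta)^r=\delta^{r(1-o(1))}.$$
Outside $I$,
$$\int_{I^c}|b_\lambda|\le\|\omega\|_1\,P_\lambda\big(|X-\lambda|>\tfrac12\sqrt{\mu L}\big),$$
which is negligible.

For $g\ge0$ and real $b$ we have $(\sqrt{(g+b)_+}-\sqrt g)^2\le\min(|b|,b^2/g)$. Together with (14), this gives $d_H^2(\tilde g_\lambda,g_\lambda)\le\delta^{r(1-o(1))}$.

Finally, report $\sqrt{(1-\delta^2)V}$. Under $g_\lambda$ this has the law of $|Y|$ with $Y\sim G_{\lambda,\delta}$, and $P(Y<0)\le e^{-\lambda}$ is negligible. ∎

*Proof of Theorem 3(i):* Thin $X\sim P_\lambda$ into independent Poisson counts $X''$ and $X'$ with means $\lambda\delta/\ell$ and $\lambda'=\lambda(1-\delta/\ell)$. Put $\hat\mu=(\ell/\delta-1)X''$. For every $\lambda\ge\mu$, the event $|\lambda'/\hat\mu-1|\le\sqrt\delta$ fails with probability at most $2e^{-c\delta^2\mu/\ell}$, which is negligible. On this event $\hat\mu\ge(1-2\sqrt\delta)\mu$.

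If $\hat\mu<(1-2\sqrt\delta)\mu$, report zero. Otherwise put
$$\hat\delta=(1-3/\ell)\,\delta\,(\mu/\hat\mu)^{1/3}\le(1-2/\ell)\,\delta.$$
Then $8\hat\delta^3\hat\mu=(1+o(1))z$. Apply to $X'$ the kernel of Proposition 1 for $(\hat\mu,\hat\delta,k)$, with $\eta=\sqrt\delta$. The proposition holds along every sequence of such values of $\hat\mu$, so its bound is uniform in $\hat\mu$.

Given $X''$, on the above event, the output is within Hellinger distance $\delta^{(k+1)(1-o(1))}$ of $G_{\lambda',\hat\delta}$. Divide it by $\sqrt{1-\delta/\ell}$. Since $(1+\hat\delta)/(1-\delta/\ell)\le1+\delta$, adding normal noise of known variance then brings the target to $G_{\lambda,\delta}$. Averaging over $X''$ and using the convexity of $d_H^2$ completes the proof. ∎

### 7.5 Lower bound for a single bin

*Proof of Theorem 3(ii):* Put
$$h=(\mu L)^{-1/2},\qquad\lambda_j=\mu e^{(2k-j)h},\qquad\mathcal X=\{x:|x-\lambda_0|\le\tfrac12\sqrt{\mu L}\}.$$
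For $0\le j\le2k$ we have $0\le\lambda_j-\mu=O(\sqrt{\mu L}/\ell)$. So the points lie in the required range, and $P_{\lambda_j}(\mathcal X^c)$ is negligible, uniformly in $j$.

Define $\tau(t)=(e^{h\beta t}-1)/(h\beta)$. By (11), $h\beta s^2=\sqrt{\delta/(2\ell)}$, and so $h\beta R\to0$. Hence, uniformly for $|t|\le R$,
$$t\le\tau(t)=(1+o(1))t,\qquad\tau'(t)\to1.\tag{17}$$

If $k$ is fixed, use Lemma 2 to choose a fixed polynomial $q$ of degree at most $k$ with $\Lambda_{s_\infty}(q^2)<0$, where $s_\infty=\lim s$. If $k\to\infty$, take $q$ from Lemma 3(b) with $\alpha_*<\alpha<\lim k/s^3$. We claim that in both cases
$$\int_{-R}^Rq(\tau(t))^2\kappa_x(t)\,dt\le-e^{-Ck}\qquad(x\in\mathcal X).\tag{18}$$

For fixed $k$ this follows from (12), (17) and dominated convergence. For $k\to\infty$, (12) and (17) give $e^{st}|a_x(t)|\le Cw_\vartheta(\tau(t))$ on $[-R,R]$. Where $|\tau(t)+3|\le\frac12$, we have $a_x(t)\le-c$ and $s(\tau(t)-t)=O(sh\beta)\to0$. Thus $e^{st}a_x(t)\le-cw_\vartheta(\tau(t))$ there. After the change of variable from $t$ to $\tau$, Lemma 3(b) bounds the integral in (18) by $c_x(-c+Ce^{-cs})$. This proves the claim.

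Next expand $q(\tau(t))^2=\sum_{j=0}^{2k}d_je^{jh\beta t}$. The bound on the coefficients of $q$ gives
$$\sum_j|d_j|\le e^{Ck}\Big(\frac2{h\beta s^2}\Big)^{2k}=\delta^{-k(1+o(1))}.$$
Put
$$\varphi_j(v)=d_j\exp\{jh(v-\tfrac14)+\lambda_j-\lambda_0\}\,\mathbf 1\{|v-\lambda_0|\le\sqrt{\mu L}\}.$$
Since $\lambda_j-\lambda_0\le\lambda_0(-jh+j^2h^2/2)$, the exponent is at most $j+j^2/L=O(k)$ on the support. Therefore
$$\Gamma:=\max_j\|\varphi_j\|_\infty\le\delta^{-k(1+o(1))}.$$

We have $P_{\lambda_0}(x)e^{-jhx}=e^{\lambda_j-\lambda_0}P_{\lambda_j}(x)$. With $t=(v-x-\frac14)/\beta$, this gives the exact identity
$$F(x,v):=\sum_jP_{\lambda_j}(x)\varphi_j(v)=P_{\lambda_0}(x)\,q(\tau(t))^2\,\mathbf 1\{|v-\lambda_0|\le\sqrt{\mu L}\}\ge0.\tag{19}$$

By Lemma 1,
$$\sum_j\int\varphi_j\,g_{\lambda_j}=\sum_x\int F(x,v)K_x(v)\,dv.$$
Use the bound $F\le\Gamma\sum_jP_{\lambda_j}(x)$. The terms with $x\notin\mathcal X$ have a negligible sum, by Lemma 1. The part with $x\in\mathcal X$ and $|t|>R$ is negligible, by Lemma 4. On the remaining region the indicator in (19) equals one, because $W=o(\sqrt{\mu L})$. So (18) gives
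$$\sum_j\int\varphi_j\,g_{\lambda_j}\le-e^{-Ck}.$$

The functions $u_j(y)=\Gamma^{-1}\varphi_j(y^2/(1-\delta^2))$ now satisfy (6). The last assertion of the theorem follows because $\sum_j\int u_j\,d(MP_{\lambda_j})\ge0$ for every Markov kernel $M$. ∎

### 7.6 Proof of Theorems 1 and 2

**Proposition 2** *Let $T\to\infty$ and $\mu=\epsilon m$. Under the conditions of Theorem 3(i),*
$$\Delta_n(\delta)\le\sqrt T\,\delta^{(k+1)(1-o(1))}+e^{-c\log^2n}.\tag{20}$$
*Under the conditions of Theorem 3(ii),*
$$1-\Delta_n(\delta)\le C\sqrt n\,\exp\{-T\delta^{2k(1+o(1))}\}.\tag{21}$$

*Proof:* For (20), put $n'=n-\sqrt n\log n$ and draw $n^*\sim P_{n'}$. If $n^*\le n$, retain a random subset of $n^*$ observations; this can be done from the counts alone. Up to total variation $P(n^*>n)\le e^{-c\log^2n}$, the retained counts are independent Poisson variables with means $(n'/n)mp_i$.

Define $\delta'$ by $1+\delta'=(1+\delta)n'/n$. Since $\delta\ge cn^{-1/3}$, we have $\delta'\sim\delta$. Apply Theorem 3(i), with parameters $\mu n'/n$ and $\delta'$, independently in each bin. Multiply the outputs by $\sqrt{n/n'}$. Squared Hellinger distance is subadditive over products and $d_{TV}\le d_H$, so (20) follows.

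For (21), let $-\theta$ denote the average in (6), and put $T_1=\lfloor T/2\rfloor$. Draw $J_1,\dots,J_{T_1}$ independently and uniformly from $\{0,\dots,2k\}$. Let $f$ equal $\lambda_{J_i}/m$ on bin $i\le T_1$. On the remaining bins let $f$ be the constant that makes it a density. Since $\epsilon\le\lambda_j/m<1$ eventually, $f\in\mathcal F(\epsilon)$. Consider the event
$$\mathcal A=\Big\{\sum_{i\le T_1}u_{J_i}(Y_i)\le-T_1\theta/2\Big\}.$$
In model (4) the summands are independent with mean $-\theta$. Hoeffding's inequality gives $P(\mathcal A)\ge1-e^{-T_1\theta^2/8}$.

Now let $Y$ be produced from $Q$ by any Markov kernel. Given $Q'=(Q_1,\dots,Q_{T_1})$, the law of the other counts does not depend on $J$. So $Y$ is produced by a Markov kernel from $Q'$ alone. Extend this kernel arbitrarily to all vectors of nonnegative integers.

A multinomial vector is a Poisson vector conditioned on its total, and $1/P_n(n)\le e\sqrt n$. Hence $P(\mathcal A)$ is at most $e\sqrt n$ times its value in the model where the coordinates of $Q'$ are independent with laws $P_{\lambda_{J_i}}$.

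In that model, given $(Q',Y)$, the $J_i$ are independent, and $J_i=j$ has probability proportional to $P_{\lambda_j}(Q_i)$. By the first part of (6), each summand has a nonnegative conditional mean. Conditional use of Hoeffding's inequality bounds the probability of $\mathcal A$ by $e^{-T_1\theta^2/8}$.

The two probabilities of $\mathcal A$ differ by at most the largest total variation error over $f$. Therefore
$$\Delta_n(\delta)\ge1-(1+e\sqrt n)\,e^{-T_1\theta^2/8},$$
which gives (21). ∎

*Proof of Theorem 1:* For $\delta=\rho\delta_n$ we have $z=\rho^3z_k$. For each fixed $j$,
$$T\delta^{2j(1+o(1))}=n^{1-\gamma(2j+3)/3+o(1)}.\tag{22}$$
The limiting exponent is positive for $j=k$ and negative for $j=k+1$. Apply (21) if $\rho<1$, and (20) if $\rho>1$. ∎

*Proof of Theorem 2:* Put
$$k_n=\frac{3\log n}{2\log(m/\log n)},\qquad k=\lfloor\rho^2k_n\rfloor,\qquad\delta=\rho\delta_n.$$
Then $k\to\infty$, $\delta\to0$ and $z=192\rho^3k_n/\pi^2$. By Lemma 2, $z_k/z\to1/\rho$. Also $\log(1/\delta)\sim\frac13\log(m/\log n)$ and $T=n^{1-o(1)}$. Hence
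$$T\delta^{2k(1+o(1))}=n^{1-\rho^2+o(1)}.\tag{23}$$
Again apply (21) if $\rho<1$, and (20) if $\rho>1$. ∎

*Proof of Corollary 1:* It suffices to make the right side of (20) of order $O(n^{-a})$, since (20) was proved for a specific kernel. In the setting of Theorem 1, choose a fixed $k'$ so large that the limiting exponent in (22) for $j=k'+1$ is below $-2a$. Then choose $\rho$ with $\rho^3z_k>z_{k'}$, and use (20) with $k'$ in place of $k$. In the setting of Theorem 2, choose $\rho^2>1+2a$ and use (23). ∎
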